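# Density estimation over convex classes of polynomial entropy: Fano's bound gives the L₂ minimax risk up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimation of a density which belongs to a given convex class, for example the closed convex hull of a dictionary, from n independent observations. The densities need not be bounded above or below. We prove that if the L₂ entropy of the class grows at most polynomially, then the minimax mean integrated squared error agrees, up to a factor of order log³n, with the best lower bound which Fano's inequality gives on Kullback–Leibler balls. The result extends to estimation of any affine image of the density which has polynomial entropy. The factor is then polylogarithmic for every L_p loss with 1 ≤ p < ∞, and it is n^{o(1)} for an arbitrary norm. Examples show that one logarithm is necessary, and that the gap can be polynomial if either convexity or the entropy condition is dropped. The upper bounds are existence results and do not supply an efficient algorithm.

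**Keywords** Convex hull · Fano's inequality · Minimax risk · Mixture models · Modulus of continuity

## 1 Introduction

Let $X^1,\dots,X^n\in\mathbf R^d$ be independent observations from a density $f$ in a convex class $\mathcal F$. We ask which property of $\mathcal F$ determines how well $f$ can be estimated in $L_2$.

Klemelä (2007) studied the case where $\mathcal F$ consists of the uniformly bounded densities in the closed convex hull of a base class. Under entropy conditions on the base class, he showed that a stagewise estimator has mean integrated squared error $O(n^{-1/2})$. Such a bound holds for many base classes at once, and it does not identify the rate of a given one. For Gaussian location mixtures in a fixed dimension the rate is almost parametric, see Nguyen et al. (2025). For unbounded densities the bound says nothing.

The classical answer to our question is an entropy equation, due to Le Cam (1973), Birgé (1983), and Yang and Barron (1999). It applies when the loss is comparable to the Hellinger or Kullback–Leibler distance. For the $L_2$ loss it requires a uniform upper bound on the densities and a member of the class which is bounded away from zero. Under these conditions Shrotriya and Neykov (2022) determined the minimax rate of every convex class. Without them the $L_2$ entropy does not determine the risk, see Birgé (2014) and Section 2.2.

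A second classical answer concerns one real linear functional of $f$. Donoho and Liu (1991) proved that over a convex class the best two-point lower bound is then attained up to a constant. See also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). This needs no relation between the loss and the statistical distance, but two points do not suffice for estimating a whole function.

We prove a theorem which covers both situations. Let $\omega_n$ be the largest separation, measured in the loss, of $e^k$ members of $\mathcal F$ lying in a Kullback–Leibler ball of radius $k/n$, maximized over $k$. It is classical that the minimax squared error $R_n$ is at least a constant times $\omega_n^2$. We prove the converse: for every convex class of polynomial $L_2$ entropy,
$$c\,\omega_n^2\le R_n\le C\,\omega_n^2\log^3n .$$
No condition is placed on the size, support, smoothness or ratios of the densities. In the non-asymptotic form of the bound, the covering number of the class enters only through its iterated logarithm. Thus computing the best Fano bound also proves an upper bound, without the construction of an estimator.

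The same principle holds for affine images of $f$, such as derivatives and mixing distributions, provided that the image has polynomial entropy. The gap is polylogarithmic for all $L_p$ losses with $1\le p<\infty$, including total variation. For an arbitrary norm it is at most $\exp(C\sqrt{\log n})$.

The closest general result known to us is that of Chen et al. (2024). They treat convex models in the wider setting of interactive decision making, and their upper and lower bounds for the sample size match up to polynomial factors. Juditsky and Nemirovski (2018) obtain logarithmic gaps for quadratic losses with Gaussian observations, for a special family of convex sets. Compton et al. (2026) remove boundedness assumptions from mixture density estimation in the Kullback–Leibler loss, with rates which are optimal in the worst case over dictionaries of a given size.

Our proof combines minimax duality with the chain rule for mutual information. This combination is familiar from sequential decision problems, see Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Dong and Van Roy (2018) apply the chain rule to a quantized parameter. The new step is to quantize repeatedly. At each stage we quantize the posterior means of the current cells, which lie in $\mathcal F$ by convexity, and this halves the entropy.

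Section 2 defines the modulus. Section 3 contains the theorems and the resulting rates. Section 4 examines the assumptions through examples. Section 5 contains the proofs and Section 6 a discussion.

Logarithms are natural, $\mathrm{KL}(f,g)=\int f\log(f/g)$, and $H$ and $I$ denote Shannon entropy and mutual information. The positive constants $c$ and $C$ may change from line to line.

## 2 Definition of the modulus and related quantities

### 2.1 Definition of the modulus

*The estimation problem.* Let $\mathcal F$ be a nonempty convex set of densities on $\mathbf R^d$, let $\mathbb B$ be a real Banach space, and let $T:\mathcal F\to\mathbb B$ be affine. The main case is $\mathbb B=L_2(\mathbf R^d)$ and $Tf=f$.

We assume throughout that $T(\mathcal F)$ is totally bounded and has diameter $\Delta>0$. Let $N(\delta)$ be the least number of closed balls of radius $\delta$ which cover it. The minimax risk is
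$$R_n=\inf_{\hat\theta}\sup_{f\in\mathcal F}E_f\|\hat\theta(X^1,\dots,X^n)-Tf\|^2 .$$

**Definition 1.** For integers $n,k\ge1$, let $\omega_n(k)$ be the supremum of
$$\min_{i\ne j}\|Tf_i-Tf_j\|$$
over all $g,f_1,\dots,f_r\in\mathcal F$, not necessarily distinct, such that
$$r\ge e^k,\qquad \mathrm{KL}(f_i,g)\le k/n,\quad i=1,\dots,r .$$
The *Fano modulus* is $\omega_n=\sup_k\omega_n(k)$. We also use
$$\Omega_n(k)^2=\sup_{l\ge k}\frac kl\,\omega_n(l)^2 ,$$
which satisfies $\omega_n(k)\le\Omega_n(k)\le\omega_n$.

**Lemma 1.** *For $m\le n$ and $f,g\in\mathcal F$,*
$$\omega_m\le\frac nm\,\omega_n,\tag{1}$$
$$\|Tf-Tg\|^2\le4\,\omega_n(1)^2\max\{1,\,n\,\mathrm{KL}(f,g)\},\tag{2}$$
$$\Delta^2\le4n\,\omega_n(1)^2,\tag{3}$$
$$R_n\ge\omega_n^2/1100 .\tag{4}$$

Lemma 1 is proved in Section 5.1. Inequality (4) is the usual Fano bound, see Tsybakov (2009, Chapter 2).

### 2.2 Related quantities

*The Hellinger modulus.* Donoho and Liu (1991) maximize $\|Tf-Tg\|$ subject to $\int(\sqrt f-\sqrt g)^2\le1/n$. The proof of Lemma 1 shows that this maximum is within a factor 2 of $\omega_n(1)$.

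*Local entropy.* Suppose that all densities lie between two positive constants on a common support. Then $\mathrm{KL}(f,g)\asymp\|f-g\|_2^2$, and the balls in Definition 1 may be replaced by $L_2$ balls of radius $\sqrt{k/n}$. For the $L_2$ loss this leads to the usual equation between $n\epsilon^2$ and the local entropy at scale $\epsilon$.

An upper bound on the densities is not enough for that equation. For the convex hull of the indicators of $n$ disjoint unit intervals, it gives $\epsilon^2\ge cn^{-1/2}$. Yet the histogram has risk at most $1/n$. By (3) and (4), the Fano modulus has the correct order $\omega_n^2\asymp1/n$.

## 3 Error bounds

### 3.1 Non-asymptotic error bounds

*Hilbert norms.* The main theorem bounds the risk by a sum with one term for each stage of the proof.

**Theorem 1.** *Let $\mathcal F$ be convex, let $T$ be affine with totally bounded range, and let $\mathbb B$ be a Hilbert space. Let $\delta>0$, and let $J\ge0$ be an integer with*
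$$\log N(\delta)\le2^{J+2}.\tag{5}$$
*For all positive integers $m_0,\dots,m_J$ with $16\sum_jm_j\le n$,*
$$R_n\le\delta^2+5\sum_{j=0}^J\Omega_{m_j}(2^j)^2 .$$
*In particular, $R_n\le\delta^2+5(J+1)\,\omega_m^2$ whenever $n\ge16(J+1)m$.*

Theorem 1 is proved in Section 5.3.

**Corollary 1.** *Let $\mathcal F$, $T$ and $\mathbb B$ be as in Theorem 1, and put $\ell_n=\log\big(e+\log N(\Delta/\sqrt n)\big)$. There is a universal constant $C$ such that for all $n\ge1$,*
$$\omega_n^2/1100\le R_n\le C\,\ell_n^3\,\omega_n^2 .$$

*Proof:* Take $\delta=\Delta/\sqrt n$, so that $\delta\le2\omega_n$ by (3). The least $J$ satisfying (5) has $J+1\le C\ell_n$. If $n<16(J+1)$, use $R_n\le\Delta^2\le4n\omega_n^2$. Otherwise take $m=\lfloor n/(16(J+1))\rfloor$. Then $\omega_m\le32(J+1)\omega_n$ by (1), and Theorem 1 applies. □

*Remark 1 (The classical cases).* With unequal $m_j$, Theorem 1 recovers two classical bounds without any logarithm.

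(a) Let $Tf=f\in L_2$, and let all densities be bounded by $B$. Then $\|f-g\|_2^2\le4B\,\mathrm{KL}(f,g)$, so that $\Omega_m(k)^2\le16Bk/m$. The choice $m_j\asymp n2^{(j-J)/2}$ gives the entropy bound
$$R_n\le\delta^2+CB\,\frac{1+\log N(\delta)}n .$$

(b) Let $T$ be real valued and $m\le n$. By (2), a Kullback–Leibler ball of radius $l/m$ is mapped into an interval of length $4\omega_n(1)\sqrt{nl/m}$. Hence
$$\Omega_m(k)^2\le16\,\frac nm\,\frac{k}{(e^k-1)^2}\,\omega_n(1)^2 .$$
The choices $\delta=\Delta/\sqrt n$ and $m_j\asymp n2^{-j}$ give the Donoho–Liu bound $R_n\le C\omega_n(1)^2$.

*Other norms.* The proof of Theorem 1 uses the Pythagorean identity. The next two theorems do without it.

**Theorem 2.** *Let $\mathcal F$ be convex and let $T$ be affine with totally bounded range. Let $\mathbb B$ be either a uniformly convex space or a space $L_1(\nu)$. If (5) holds and $n\ge C(J+1)^2m\log(2m)$ for an integer $m\ge1$, then*
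$$R_n\le C\big(\delta+(J+1)\,\omega_m\big)^2 .$$
*The constant $C$ depends only on the modulus of convexity in the first case, and it is universal in the second.*

This covers all $L_p$ spaces with $1\le p<\infty$.

**Theorem 3.** *Let $\mathcal F$ be convex, let $T$ be affine with totally bounded range, and let $\mathbb B$ be arbitrary. Let $s,m\ge1$ be integers with $\log N(\delta)\le2^{s^2}$ and $n\ge(s2^{s+1}+16)m$. Then*
$$R_n\le4^{s+2}(\delta+\omega_m)^2 .$$

Theorem 3 is proved in Section 5.3 and Theorem 2 in Section 5.4.

### 3.2 Rates of convergence

#### 3.2.1 Entropy condition

We say that $T(\mathcal F)$ has *polynomial entropy* if, for some $A,V<\infty$,
$$\log N(\delta)\le A(\Delta/\delta)^V,\qquad0<\delta\le\Delta .\tag{6}$$
The exponent $V$ is arbitrary, so no entropy integral needs to converge.

**Corollary 2.** *Let $\mathcal F$ be convex, let $T$ be affine, and let (6) hold. For $n\ge2$,*
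$$\frac1{1100}\le\frac{R_n}{\omega_n^2}\le\begin{cases}C\log^3n,&\mathbb B\text{ a Hilbert space},\\ C\log^8n,&\mathbb B=L_p,\ 1\le p<\infty,\\ \exp(C\sqrt{\log n}),&\mathbb B\text{ arbitrary},\end{cases}$$
*where $C$ depends only on $A$, $V$ and, in the second case, $p$.*

*Proof:* The first case is Corollary 1. For the others take $\delta=\Delta/\sqrt n$, $J=O(\log n)$ and $s=O(\sqrt{\log n})$. Theorems 2 and 3 apply with $m=\lfloor n/a\rfloor$, where $a=O(\log^3n)$ and $a=s2^{s+1}+16$, respectively. If $m\ge1$, then $\omega_m\le2a\omega_n$ by (1). If $m=0$, then $R_n\le\Delta^2\le4a\omega_n^2$ by (3). □

#### 3.2.2 Convex closures

**Corollary 3.** *Let $\mathbb G$ be a bounded subset of $L_2(\mathbf R^d)$. Suppose that it has $\delta$-nets $\mathcal D_\delta\subset\mathbb G$ for which $\log\#\mathcal D_\delta$ grows at most polynomially in $1/\delta$. Let $\mathcal F$ be any convex set of densities, with more than one member, in the closed convex hull of $\mathbb G$. Then the minimax mean integrated squared error satisfies*
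$$\omega_n^2/1100\le R_n\le C\,\omega_n^2\log^3n,\qquad n\ge2,$$
*where $C$ does not depend on $n$.*

*Proof:* Put $B_2=\sup_{\phi\in\mathbb G}\|\phi\|_2$. Each point of the closed convex hull is within $\delta$ of a convex combination of $\mathcal D_\delta$. By Maurey's sampling argument, this combination is within $\delta$ of an average of $\lceil B_2^2/\delta^2\rceil$ members of $\mathcal D_\delta$. Thus
$$\log N(2\delta)\le\lceil B_2^2/\delta^2\rceil\log\#\mathcal D_\delta ,$$
and (6) holds. □

In particular, Corollary 3 applies to the convex closures of parametric families considered by Klemelä (2007), with or without the uniform bound on the densities.

#### 3.2.3 Infinite mixture families

Let $f_Q=\int g(\cdot,u)\,dQ(u)$ be an identifiable mixture model, where $Q$ ranges over a convex set of distributions on $[0,1]$. Let $Tf_Q\in L_1[0,1]$ be the distribution function of $Q$, so that the loss is the Wasserstein distance $W_1$. Distribution functions on $[0,1]$ have $L_1$ entropy $O(1/\delta)$. Corollary 2 therefore shows that Fano's bound for estimating $Q$ is tight up to logarithms, whatever the kernel $g$.

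## 4 Illustrations

In all three examples $Tf=f\in L_2(\mathbf R)$.

### 4.1 One logarithm is necessary

Let $I_1,I_2,\dots$ be disjoint intervals with $|I_i|=1/(i+1)$. Let $\psi_i$ equal $1$ on the left half of $I_i$, $-1$ on the right half, and $0$ elsewhere. Let $\mathcal F$ consist of the densities
$$f_\tau=\sum_{i\ge1}i^{-1}(1_{I_i}+\tau_i\psi_i),\qquad|\tau_i|\le1/2 .$$
This class is convex, and truncation of the series shows that it satisfies (6). We claim that
$$\omega_n^2\le120/n,\qquad R_n\ge c\,(\log n)/n .$$

Let $v_i$ be the coordinates of $f_\tau-f_\sigma$ in the orthonormal system $\psi_i/\|\psi_i\|_2$. Then
$$\mathrm{KL}(f_\tau,f_\sigma)\ge\int(\sqrt{f_\tau}-\sqrt{f_\sigma})^2\ge\tfrac16\sum_iiv_i^2 .$$
After multiplication by $\sqrt{n/6}$, a ball of radius $k/n$ therefore lies in the ellipsoid $\sum iv_i^2\le k$.

Put $l=\lfloor k/2\rfloor$. The coordinates beyond $l$ have squared norm at most 2. If $l\ge1$, the first $l$ coordinates lie in an ellipsoid whose smallest semi-axis is $a=\sqrt{k/l}\le\sqrt3$. By comparison of volumes, it contains at most $2^l(l^l/l!)^{1/2}<e^k$ points with mutual distances greater than $2a$. Hence, among $e^k$ or more points, some two have squared distance at most $12+8$. This proves the first claim.

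For the second claim, take $\tau_i=\pm\sqrt{i(i+1)/(16n)}$ for $i\le\sqrt n$, and $\tau_i=0$ otherwise. Changing the $i$th sign produces a divergence of at most $1/(2n)$ and a squared distance of $1/(4in)$. Assouad's argument, applied to each coordinate, gives $R_n\ge c\sum_{i\le\sqrt n}1/(in)$.

### 4.2 The entropy condition cannot be dropped

For each $n\ge64$ we construct the convex hull of a finite dictionary for which
$$R_n\ge1/8,\qquad\omega_n^2\le Cn^{-1/4}.$$
Thus $\ell_n$ in Corollary 1 cannot be replaced by a power of $\log n$. We use the model of lossy population recovery, see Polyanskiy, Suresh, and Wu (2017).

For a binary string $x$ of length $2^n$, let $W_x$ be the law of the string obtained by erasing each bit independently with probability $1/2$. For a distribution $P$ on binary strings, write $PW=\sum_xP(x)W_x$. Put $\eta=1/(2n)$. Choose disjoint intervals $A_x$ of length $\eta^2$, one for each binary string, and $B_y$ of length $n$, one for each possible output string. Let $\mathcal F$ consist of the densities
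$$f_P=\eta^{-1}\sum_xP(x)1_{A_x}+\frac{1-\eta}n\sum_yPW(y)1_{B_y}.$$
Then
$$0\le\|f_P-f_Q\|_2^2-\|P-Q\|_2^2\le2/n,\qquad\mathrm{KL}(PW,QW)\le2\,\mathrm{KL}(f_P,f_Q).$$

*The risk.* Let $P$ be the point mass at a uniformly chosen string. With probability at least $\frac12(1-e^{-1})$, no observation falls in $\bigcup A_x$ and some bit is erased in every observation. On this event the posterior variance of $P$ is at least $1/2$. Hence $R_n\ge1/8$.

*The modulus.* Fix $Q$ and $k$, put $s=\lfloor n^{1/4}\rfloor$, and consider those $P$ for which $\mathrm{KL}(PW,QW)\le2k/n$.

Suppose first that $k\le6s^2$. Let $h_x(y)=(-1)^u$, where $u$ is the number of unerased bits of $y$ which disagree with $x$. The expectation of $h_x$ under $PW$ is $P(x)$. Pinsker's inequality therefore gives $|P(x)-Q(x)|\le5s/\sqrt n$, and so $\|P-Q\|_2^2\le10s/\sqrt n$.

Suppose next that $k>6s^2$. Let $S$ be the set of strings which have mass at least $1/s$ under some such $P$. For $x\in S$, the corresponding $PW$ is a mixture of two laws, one of which is $W_x$ with weight $1/s$. Consequently
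$$\mathrm{KL}(W_x,QW)\le s(2k/n+\log2).$$
By Shearer's inequality, a uniform element of $S$ has mutual information at least $\frac12\log\#S$ with its erased version. Thus $\log\#S\le2s(2k/n+\log2)$.

Round all masses of $P$ down to multiples of $1/s$. The remainder is nonnegative and has squared norm at most $1/s$. The logarithm of the number of possible rounded vectors is at most
$$s\log(\#S+1)\le3s^2+4s^2k/n<k .$$
Hence, among $e^k$ or more such distributions, some two have squared distance at most $2/s$. The two cases together give $\omega_n^2\le Cn^{-1/4}$.

### 4.3 Convexity cannot be dropped

This is the usual birthday example. Put $q=4n^2$ and $\eta=1/(4n)$. Let $g_0$ be the uniform density on $[0,q]$. For each set $S$ of $q/2$ of its unit cells, let $g_S$ be uniform on their union. Take disjoint intervals $A_0,A_1$ of length $\eta^2$ outside $[0,q]$, and consider the finite class of densities
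$$f_0=(1-\eta)g_0+\eta^{-1}1_{A_0},\qquad f_S=(1-\eta)g_S+\eta^{-1}1_{A_1}.$$
Here $\ell_n=O(\log n)$. Any three distinct members include two of the form $f_S$, so $\omega_n^2\le4/q=n^{-2}$. Allowing pairs in Definition 1 would not help for large $n$, because $f_0$ and $f_S$ have total variation distance at least $1/2$.

With probability at least $1/2$ the observations avoid $A_0\cup A_1$ and occupy distinct cells. Given this event, they have the same law under $f_0$ as under a uniformly chosen $f_S$. The restrictions of these densities to $A_0\cup A_1$ are at distance $\sqrt2$. Hence $R_n\ge1/4$.

## 5 Proofs

Section 5.1 proves Lemma 1. Section 5.2 reduces the upper bounds to finite priors and analyzes one stage. Sections 5.3 and 5.4 combine the stages.

### 5.1 Properties of the modulus

*Proof of Lemma 1:* Replace each $f_i$ in Definition 1 by $g+t(f_i-g)$, where $0<t\le1$. The separation is multiplied by $t$. By convexity of KL, each divergence is multiplied by at most $t$. The choice $t=m/n$ gives (1).

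For $f,g\in\mathcal F$ put
$$\rho^2=\int\frac{(f-g)^2}{2(f+g)} .$$
Then $\rho^2\le1$ and $\rho^2\le\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f,g)$. Let $\phi=(f+g)/2$ and $t=\min\{1,1/(\rho\sqrt n)\}$. The three densities $\phi$ and $\phi\pm t(f-g)/2$ belong to $\mathcal F$. Their $\chi^2$ divergences from $\phi$, and hence their Kullback–Leibler divergences, are at most $t^2\rho^2\le1/n$. Since $3\ge e$, we get $t\|Tf-Tg\|/2\le\omega_n(1)$. This proves (2) and (3).

For (4), take a family as in Definition 1 with separation $\epsilon>0$, and shrink it with $t=1/8$. Under the uniform prior, the information in $n$ observations is at most $k/8\le(\log r)/8$. Since $r\ge3$, Fano's inequality shows that every test errs with probability at least
$$1-\tfrac18-\frac{\log2}{\log3}>0.24 .$$
Thus $R_n\ge0.24(\epsilon/16)^2\ge\epsilon^2/1100$. □

### 5.2 One stage

**Lemma 2.** *Suppose that for every finitely supported prior on $\mathcal F$, some estimator with values in $T(\mathcal F)$ has Bayes risk at most $\rho^2$. Then $R_n\le\rho^2$.*

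*Proof:* Let $\mathcal A$ be a finite $\eta$-net of $T(\mathcal F)$. The randomized rules with values in $\mathcal A$ form a convex, weak* compact subset of $L_\infty(\mathbf R^{dn})^{\mathcal A}$. The risk at each $f$ is a continuous affine function of the rule.

By rounding to $\mathcal A$, every finite prior has a rule with Bayes risk at most $(\rho+\eta)^2$. By the minimax theorem, every finite subset of $\mathcal F$ has a rule whose risk on that subset is at most $(\rho+\eta)^2$. By compactness, one rule achieves this on all of $\mathcal F$. Replacing the rule by its mean does not increase the risk. Let $\eta\to0$. □

*Notation.* Fix a finitely supported prior. Let $\Phi$ be a random density with this law, and let $X^1,X^2,\dots$ be independent with density $\Phi$, given $\Phi$. Put $\theta=T\Phi$ and $\mathcal X_t=\sigma(X^1,\dots,X^t)$. For a random vector $\xi$ write $\|\xi\|_P=(E\|\xi\|^2)^{1/2}$.

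Conditional expectation is a contraction for this norm. Hence, if $b$ is $\mathcal G$-measurable,
$$\|\xi-E[\xi\mid\mathcal G]\|_P\le2\|\xi-b\|_P .\tag{7}$$

A *label at time $t$* is a discrete random variable which is a function of $(\Phi,X^1,\dots,X^t)$. Labels are used only in the analysis and are not observed.

**Lemma 3.** *Let $Z$ be a label at time $t_0$ with $H(Z\mid\mathcal X_{t_0})\le h$. Let $M,m,k$ be positive integers, and put $\kappa=mh/M$. There is a nonrandom time $t\in[t_0,t_0+M)$ such that $a=E[\theta\mid Z,\mathcal X_t]$ has the following properties.*

1. *$\|a-E[\theta\mid\mathcal X_t]\|_P^2\le4(1+\kappa)\,\omega_m(1)^2$.*

2. *There are a label $Z'$ at time $t$, measurable with respect to $(Z,\mathcal X_t)$, and a vector $b$, measurable with respect to $(Z',\mathcal X_t)$, such that*
$$H(Z'\mid\mathcal X_t)\le k+\tfrac12+2\kappa ,$$
$$\|a-b\|\le\omega_m,\qquad\|a-b\|_P^2\le(1+\kappa/k)\,\Omega_m(k)^2 .$$

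*Proof:* By the chain rule,
$$\sum_{t=t_0}^{t_0+M-1}I(Z;X^{t+1}\mid\mathcal X_t)\le H(Z\mid\mathcal X_{t_0})\le h .$$
Choose a time $t$ whose term is at most $h/M$. Put
$$f_Z=E[\Phi\mid Z,\mathcal X_t],\qquad g=E[\Phi\mid\mathcal X_t].$$
Both are finite convex combinations of members of $\mathcal F$. Hence they belong to $\mathcal F$, and $Tf_Z=a$, $Tg=E[\theta\mid\mathcal X_t]$. They are also the conditional densities of $X^{t+1}$ given $(Z,\mathcal X_t)$ and given $\mathcal X_t$, respectively. Therefore
$$m\,E\,\mathrm{KL}(f_Z,g)=m\,I(Z;X^{t+1}\mid\mathcal X_t)\le\kappa .\tag{8}$$
The first claim follows from (2) and (8).

For the second claim, define
$$K=k+\lfloor m\,\mathrm{KL}(f_Z,g)\rfloor .$$
Then $\mathrm{KL}(f_Z,g)\le K/m$, and $E(K-k)\le\kappa$ by (8).

Condition on $\mathcal X_t$. The density $g$ is now fixed, and $Z$ has finitely many possible values. For each integer $l\ge k$, go through the values $z$ for which $K=l$, in a fixed order. Select $Tf_z$ as a center if its distance from every center already selected for this $l$ exceeds $\omega_m(l)$. By Definition 1, fewer than $e^l$ centers are selected.

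Let $b$ be the first center for the level $K$ which is within $\omega_m(K)$ of $a$. Let $Z'$ consist of $K$ and the serial number of this center. The construction uses finitely many comparisons of measurable quantities, so it is measurable.

Comparison with the geometric distribution $(1-e^{-1})e^{-j}$, $j\ge0$, gives
$$H(K)\le E(K-k)-\log(1-e^{-1})\le\kappa+\tfrac12 .$$
Consequently
$$H(Z'\mid\mathcal X_t)\le H(K)+EK\le k+\tfrac12+2\kappa .$$
Finally,
$$\|a-b\|^2\le\omega_m(K)^2\le\min\{\omega_m^2,\ (K/k)\,\Omega_m(k)^2\},$$
and $EK/k\le1+\kappa/k$. □

### 5.3 Combining the stages

*Proof of Theorem 1:* At time $0$, let the label be the index of a ball which contains $\theta$ in a minimal $\delta$-cover. By (5), its entropy is at most $4\cdot2^J$.

For $j=J,J-1,\dots,1$, apply the second part of Lemma 3 with
$$k=2^j,\qquad h=4k,\qquad m=m_j,\qquad M=16m_j .$$
Then $\kappa=k/4$. The new label has conditional entropy at most $\frac32k+\frac12\le4\cdot2^{j-1}$, as the next stage requires. For $j=0$, apply the first part with the same parameters and discard the label. The final time $t$ is at most $16\sum_jm_j\le n$.

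We follow the quantity
$$v(\mathcal G)=\|\theta-E[\theta\mid\mathcal G]\|_P^2 ,$$
where $\mathcal G$ is generated by the current label and the observations so far. In a Hilbert space the conditional mean is the best predictor. Hence $v\le\delta^2$ initially, and $v$ does not increase when observations are added.

When $Z$ is replaced by $Z'$, the $\sigma$-field decreases. The Pythagorean identity gives
$$\begin{aligned}v(Z',\mathcal X_t)-v(Z,\mathcal X_t)&=\|a-E[a\mid Z',\mathcal X_t]\|_P^2\\&\le\|a-b\|_P^2\le\tfrac54\,\Omega_{m_j}(2^j)^2 .\end{aligned}$$
In the same way, discarding the last label increases $v$ by at most $5\,\omega_{m_0}(1)^2$. Summing the increases gives
$$\|\theta-E[\theta\mid\mathcal X_t]\|_P^2\le\delta^2+5\sum_{j=0}^J\Omega_{m_j}(2^j)^2 .$$
The prior was arbitrary, so Lemma 2 completes the proof. □

*Proof of Theorem 3:* Start with the same label, and let $b$ be the center of its ball. Apply the second part of Lemma 3 a total of $s$ times, with $k=1$ and $M=2^{s+1}m$. Each stage replaces the entropy bound $h$ by $\frac32+2^{-s}h$. After $s$ stages the bound is at most $3+2^{-s^2}\log N(\delta)\le4$.

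Let $e_i=\|\theta-b\|_P$ after $i$ stages, so that $e_0\le\delta$. In the next stage, (7) gives $\|\theta-a\|_P\le2e_i$. Hence $e_{i+1}\le2e_i+\omega_m$, and
$$e_s\le2^s\delta+(2^s-1)\omega_m .$$
Now apply the first part of Lemma 3 with $h=4$ and $M=16m$. For some $t\le n$,
$$\|\theta-E[\theta\mid\mathcal X_t]\|_P\le2e_s+\sqrt5\,\omega_m\le2^{s+2}(\delta+\omega_m).$$
Lemma 2 completes the proof. □

### 5.4 Uniformly convex spaces and L₁

To avoid the doubling of the error at each stage, we show two things. The posterior mean must move as long as its error is large. In the spaces of Theorem 2, however, it cannot keep moving for long.

**Lemma 4.** *Let (5) hold. Put $M=16(J+1)m$ and $\Gamma=2\delta+(2J+3)\omega_m$. In any Banach space, and for any finitely supported prior,*
$$\|\theta-E\theta\|_P\le\|E[\theta\mid\mathcal X_M]-E\theta\|_P+\Gamma .$$

*Proof:* Use the labels from the proof of Theorem 1, with all $m_j=m$. This time follow
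$$u(\mathcal G)=\|E[\theta\mid\mathcal G]-E\theta\|_P .$$
By (7), initially $u\ge\|\theta-E\theta\|_P-2\delta$. Adding observations does not decrease $u$. Replacing $Z$ by $Z'$ decreases it by at most
$$\|a-E[a\mid Z',\mathcal X_t]\|_P\le2\|a-b\|_P\le2\omega_m .$$
Discarding the last label decreases it by at most $\sqrt5\,\omega_m$. The final time is at most $M$. □

We use three results from the geometry of Banach spaces.

(A) (Day, 1941.) If $\mathbb B$ is uniformly convex, then so is the space of random vectors with norm $\|\cdot\|_P$. Its modulus of convexity is bounded below in terms of that of $\mathbb B$.

(B) (Ball, Carlen, and Lieb, 1994.) In $L_q$ with $1<q\le2$,
$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+(q-1)\|y\|^2 .$$
Thus $t\mapsto\|x+ty\|^2-(q-1)t^2\|y\|^2$ is convex, and $E\|x+Y\|^2\ge\|x\|^2+(q-1)E\|Y\|^2$ for centered $Y$. It follows that the differences $d_l$ of a martingale $E[\xi\mid\mathcal G_l]$ satisfy $(q-1)\sum_lE\|d_l\|^2\le E\|\xi\|^2$.

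(C) (Elton, 1983.) For every $\eta>0$ there is $\gamma\in(0,1)$ with the following property. Suppose that $x_1,\dots,x_r$ lie in the unit ball of a real Banach space and that $E\|\sum\varepsilon_ix_i\|\ge\eta r$ for independent random signs $\varepsilon_i$. Then there is a set $S$ of at least $\gamma r$ indices such that $\|\sum_{i\in S}\alpha_ix_i\|\ge\gamma\sum_{i\in S}|\alpha_i|$ for all real $\alpha_i$.

**Lemma 5.** *Let $\mathbb B$ be as in Theorem 2 and let (5) hold. There is an integer $L\le C(J+1)$ with the following property. For every finitely supported prior and every filtration $\mathcal G_0\subset\dots\subset\mathcal G_L$ with $\mathcal G_0$ trivial, the martingale $a_l=E[\theta\mid\mathcal G_l]$ satisfies*
$$\frac1L\sum_{l=1}^L\|a_l-a_{l-1}\|_P^2\le\frac{\sigma^2}{16}+C\delta^2,\qquad\sigma=\|\theta-a_0\|_P .$$

*Proof:* *Uniformly convex spaces.* Put $x_l=a_l-a_0$. Conditioning on $\mathcal G_{l-1}$ shows that
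$$\|x_{l-1}\|_P\le\|(x_{l-1}+x_l)/2\|_P,\qquad\|x_{l-1}\|_P\le\|x_l\|_P\le\sigma .$$
Suppose that $\|x_l-x_{l-1}\|_P>\sigma/8$. Then $\|x_l\|_P\ge\sigma/16$. By (A), $\|x_{l-1}\|_P\le(1-\beta)\|x_l\|_P$, where $\beta>0$ depends only on the modulus of convexity. The norm therefore increases by at least $\beta\sigma/16$ at this step.

There are at most $16/\beta$ such steps, and each has norm at most $2\sigma$. The average in the lemma is thus at most $\sigma^2/64+64\sigma^2/(\beta L)$. Take $L=\lceil2000/\beta\rceil$.

*The space $L_1(\nu)$.* Let $\gamma$ correspond to $\eta=1/256$ in (C). Put
$$\rho=9\delta/\gamma,\qquad r=\lceil2^{J+6}/\gamma\rceil ,$$
and define
$$\lambda=\max\{1,\|\theta-a_0\|/\rho\},\qquad v=(\theta-a_0)/\lambda .$$
Then $\|v\|\le\rho$, $a_0+v\in T(\mathcal F)$, and $\rho^2E\lambda^2\le\rho^2+\sigma^2$.

We first show that any possible values $v_1,\dots,v_r$ of $v$ satisfy
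$$\int\max_i|v_i|\,d\nu\le E_\varepsilon\Big\|\sum_i\varepsilon_iv_i\Big\|\le\eta r\rho .\tag{9}$$
The first inequality holds pointwise before integration. If the second fails, take the set $S$ given by (C). By convexity, the points
$$a_0+\frac1{\#S}\sum_{i\in S}\alpha_iv_i,\qquad\alpha\in\{0,1\}^S,$$
belong to $T(\mathcal F)$. By the Varshamov–Gilbert bound, at least $\exp(\#S/8)$ of the vectors $\alpha$ have mutual Hamming distances at least $\#S/4$. The corresponding points have mutual distances at least $\gamma\rho/4>2\delta$. Hence $\log N(\delta)\ge\gamma r/8\ge2^{J+3}$, which contradicts (5). This proves (9).

Next, draw $v_1,\dots,v_r$ independently from the law of $v$ under the prior reweighted by $\lambda^2/E\lambda^2$. Pointwise,
$$\sum_i\Big(|v_i|-\max_{j\ne i}|v_j|\Big)_+\le\max_i|v_i| .$$
By (9) and exchangeability, some realization $w$ of $\max_{j<r}|v_j|$ satisfies
$$\int w\,d\nu\le r\rho,\qquad E\Big[\lambda^2\int(|v|-w)_+\,d\nu\Big]\le\eta\rho\,E\lambda^2 .$$
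Let $v'$ be $v$ truncated to $[-w,w]$. Write $\theta-a_0=\xi'+\xi''$, where $\xi'=\lambda v'$. Since $\|v-v'\|\le\rho$,
$$\|\xi''\|_P^2\le\eta\rho^2E\lambda^2 .\tag{10}$$

If $w=0$, then $\xi'=0$. Otherwise put $\bar w=w/\int w\,d\nu$ and $q=1+1/\log r$. For functions $y$ which vanish where $w$ does, let $|||y|||$ be the norm of $y/\bar w$ in $L_q(\bar w\,d\nu)$. This norm dominates the $L_1(\nu)$ norm. Since $|v'|/\bar w\le r\rho$ and $\|v'\|\le\rho$, we have $|||v'|||^q\le(r\rho)^{q-1}\rho$, and so $|||v'|||\le3\rho$. By (B), the martingale differences $d_l'$ of $\xi'$ satisfy
$$\sum_l\|d_l'\|_P^2\le9(\log r)\,\rho^2E\lambda^2 .\tag{11}$$

Each martingale difference of $\xi''$ has norm at most $2\|\xi''\|_P$. By (10) and (11), the average in the lemma is at most
$$\Big(\frac{18\log r}L+8\eta\Big)(\sigma^2+\rho^2).$$
Take $L=\lceil576\log r\rceil$. □

*Proof of Theorem 2:* Take $M$ and $\Gamma$ from Lemma 4 and $L$ from Lemma 5. Put
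$$a_l=E[\theta\mid\mathcal X_{lM}],\qquad\sigma_l=\|\theta-a_l\|_P .$$
Every posterior distribution is again a finitely supported prior. Applying Lemma 4 conditionally on $\mathcal X_{(l-1)M}$, squaring and averaging, we get
$$\sigma_{l-1}^2\le2\|a_l-a_{l-1}\|_P^2+2\Gamma^2 .$$
By (7), $\sigma_L\le2\sigma_{l-1}$ for $l\le L$. Averaging over $l$ and using Lemma 5 gives
$$\sigma_L^2\le\frac8L\sum_{l=1}^L\|a_l-a_{l-1}\|_P^2+8\Gamma^2\le\tfrac12\sigma_0^2+C\Gamma^2 .$$
The same argument, applied conditionally on $\mathcal X_{iLM}$, gives $\sigma_{(i+1)L}^2\le\frac12\sigma_{iL}^2+C\Gamma^2$ for every $i$.

By (3), $\sigma_0^2\le\Delta^2\le4m\omega_m^2$. Hence $\sigma_{iL}^2\le C\Gamma^2$ for $i=\lceil\log_2(2m)\rceil$. The number of observations used is $iLM\le C(J+1)^2m\log(2m)$. Lemma 2 completes the proof. □

## 6 Discussion

For one linear functional, a convex model is as hard as its hardest pair of densities. We have shown that for the whole density, under polynomial entropy, a convex model is nearly as hard as its hardest packing of a single Kullback–Leibler ball. Lower bound methods which compare mixtures of product measures can gain polynomial factors over nonconvex classes, as in Section 4.3. Over convex classes of polynomial entropy they can gain only logarithmic factors, for every $L_p$ loss with $p<\infty$.

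Three questions remain open. For the $L_2$ loss, the best power of $\log n$ lies between 1 and 3, and we have not determined it. For general norms, including the supremum norm, we do not know whether the factor $\exp(C\sqrt{\log n})$ can be made polylogarithmic. Finally, our estimators come from the minimax theorem. It would be useful to know for which dictionaries of unbounded densities a greedy algorithm comes within logarithms of $\omega_n^2$.

## References

Ball, K., Carlen, E. A., & Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, *115*, 463–482.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, *65*, 181–237.

Birgé, L. (2014). Model selection for density estimation with L₂-loss. *Probab. Theory Relat. Fields*, *158*, 533–574.

Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A., & Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *Advances in Neural Information Processing Systems* (vol. 37).

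Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Day, M. M. (1941). Some more uniformly convex spaces. *Bull. Amer. Math. Soc.*, *47*, 504–507.

Dong, S., & Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. In *Advances in Neural Information Processing Systems* (vol. 31).

Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, *19*, 633–667.

Elton, J. (1983). Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, *279*, 113–124.

Juditsky, A., & Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.*, *37*, 2278–2300.

Juditsky, A., & Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, *46*, 1603–1629.

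Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Mach. Learn.*, *67*, 169–195.

Lattimore, T., & Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. In *Proceedings of the 32nd Conference on Learning Theory*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, *1*, 38–53.

Nguyen, H. D., Nguyen, T., Westerhout, J., & Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Russo, D., & Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Machine Learning Res.*, *17*(68), 1–30.

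Shrotriya, S., & Neykov, M. (2022). Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv:2210.11436.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Yang, Y., & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, *27*, 1564–1599.
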